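# On the $q$-Gaussian limits of ARCH processes with arbitrary memory

Claude

*Autonomous unpublished manuscript*

### Abstract

We study stationary ARCH($\infty$) processes with Gaussian noise and unit variance whose largest coefficient tends to zero. Without any assumption on the shape of the memory, we prove that the distribution converges to a $q$-Gaussian (Student-$t$) of finite kurtosis if and only if the kurtosis converges to the matching value and the response function becomes exponential, possibly on a sublattice of lags. This is a converse to Nelson's limit theorem for GARCH(1,1). In the same setting we obtain matching upper and lower bounds on the error, up to a term that vanishes with the coefficients, and show that two moments decide convergence. For log-convex kernels, the higher moments of the limiting variance lie between those of the lognormal and inverse Gamma laws. Finally, for a $q_m$-exponential kernel with $1<q_m<2$ and diverging characteristic time, $q$-Gaussian limits with $q>1$, of finite or infinite kurtosis, occur if and only if $q_m\le 3/2$.

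## 1 Introduction

Price changes, and many other signals from complex systems, are nearly uncorrelated but have persistent magnitudes and heavy tails. Engle's ARCH process [1] models this by letting the variance depend linearly on past squared values. Duarte Queirós [2, 3] gave the dependence a power-law, or $q_m$-exponential, form. His simulations showed a stationary distribution very close to a $q$-Gaussian. From this hypothesis, which he left unproved, he deduced that the variance has an inverse Gamma law. That law and the lognormal are two of the standard classes of superstatistics [4].

The hypothesis cannot hold exactly, because the variance of the model is bounded away from zero. It can hold in a limit: Nelson [5] obtained the inverse Gamma and Student laws from GARCH(1,1), whose memory is exponential. However, excellent $q$-Gaussian fits have proved misleading elsewhere [6]. We therefore ask which memories lead to the $q$-Gaussian.

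We answer this for Gaussian noise, individually small coefficients and limits of finite kurtosis. Among all non-negative kernels, Nelson's mechanism is the only one, up to interleaving independent copies of a process. The distance to the $q$-Gaussian is of the order of the *square* of the distance to exponential memory, up to a term that vanishes with the coefficients. At fixed kurtosis the $q$-Gaussian is also the limit with the largest higher moments. For the kernel of [3] with a long characteristic time we treat infinite kurtosis too, and find a threshold at $q_m=3/2$.

Apart from [5], the closest results are scaling limits for kernels of prescribed decay. Jaisson and Rosenbaum [7] found different limits for light-tailed and heavy-tailed kernels in Hawkes and autoregressive processes. Caravenna, Sun and Zygouras [8] obtained weak-disorder limits of pinning models, including a lognormal limit at the marginal exponent. The Student and lognormal limits in Sec. 5 are counterparts of those results. To our knowledge, the necessity of exponential memory, the two-sided error bound and the extremal inequalities are new. They start from an identity with a definite sign, which compares the variance with its own standardised forecasts.

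Section 2 defines the model. Section 3 treats arbitrary memory, Sec. 4 log-convex memory, and Sec. 5 the $q_m$-exponential kernel. Section 6 contains final remarks.

## 2 The model

Let $\omega_t$, $t\in\mathbb Z$, be independent standard Gaussian variables, and let
$$z_t=\sigma_t\omega_t,\qquad V_t\equiv\sigma_t^2=a+\sum_{j\ge1}b_jz_{t-j}^2, \tag{1}$$
where $b_j\ge0$ and $b=\sum_jb_j\in(0,1)$. We take $a=1-b$, which gives unit variance, and put $\beta=\max_jb_j$. We write $\langle\cdot\rangle$ for averages, $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|$ for the $\ell^2$ norm. Set $\xi_t=\omega_t^2$ and $\eta_t=(\xi_t-1)/\sqrt2$.

For a finite set $A=\{j_1<\dots<j_k\}$ of positive integers, let
$$\pi(A)=a\,b_{j_1}b_{j_2-j_1}\cdots b_{j_k-j_{k-1}},\qquad \pi(\emptyset)=a.$$
This is the law of a terminating renewal process. The stationary causal solution of (1) with finite mean is [9]
$$V_t=\sum_A\pi(A)\prod_{j\in A}\xi_{t-j}. \tag{2}$$
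Let $u_0=1$ and $u_j=\pi(j\in A)=\sum_{i=1}^jb_iu_{j-i}$. The *response function* $g$, its strength $s$ and its shape $h$ are
$$g_j=\sqrt2\,u_j\quad(j\ge1),\qquad s=\|g\|^2,\qquad h=g/\sqrt s .$$

We recall the orthogonal expansion of [10]. Define $V_t^{[n]}$, for $t\ge-n$, by replacing $\xi_i$ with $1$ in (2) for all $i<-n$. With $g(A)=g_{j_1}g_{j_2-j_1}\cdots g_{j_k-j_{k-1}}$ and $g(\emptyset)=1$,
$$V_t^{[n]}=\sum_{A\subset[1,t+n]}g(A)\prod_{j\in A}\eta_{t-j}=1+\sum_{j=1}^{t+n}g_j\eta_{t-j}V^{[n]}_{t-j}. \tag{3}$$
This is a martingale in $n$ that converges to $V_t$. Hence the kurtosis is finite exactly when $s<1$. In that case (3) holds with $n=\infty$, and
$$\langle V^2\rangle=\frac1{1-s},\qquad \langle z^4\rangle=\frac3{1-s},\qquad \max_jg_j\le\sqrt2\beta+\sqrt{\beta s}\le3\sqrt\beta . \tag{4}$$
The last bound is Cauchy–Schwarz applied to the recursion for $u_j$.

For $s>0$, let $Y_s$ be the inverse Gamma variable with density proportional to $y^{-2-1/s}e^{-1/(sy)}$. It has mean one. With $\omega$ independent of $Y_s$, the variable $Z_s=\sqrt{Y_s}\,\omega$ is the unit-variance Student variable with $\nu$ degrees of freedom, or $q$-Gaussian, where
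$$\nu=2+\frac2s,\qquad q=\frac{2+5s}{2+3s}.$$
For $s<1$, that is $q<7/5$, it has the same kurtosis as $z$. Since $\langle e^{ikz}\rangle=\langle e^{-k^2V/2}\rangle$, convergence in law of $z$ is equivalent to that of $V$.

For an integer $m\ge1$ and $0<\rho<1$, let $G^{m,\rho}$ be the unit vector with entries $\sqrt{1-\rho^2}\,\rho^{k-1}$ at the lags $km$, $k\ge1$, and zero elsewhere. It is the shape of $m$ interleaved independent GARCH(1,1) processes. We measure the departure from exponential memory, and from the $q$-Gaussian, by
$$d=\inf_{m,\rho}\|h-G^{m,\rho}\|,\qquad D=\sup_{k\ne0}\frac{|\langle e^{ikz}\rangle-\langle e^{ikZ_s}\rangle|}{k^4+k^8}.$$
When we consider a sequence of models, its index is suppressed.

## 3 The stationary distribution for arbitrary memory

**Theorem 1.** For every compact interval $I\subset(0,1)$ there are $c,C,\zeta>0$ such that every model (1) with $s\in I$ satisfies
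$$c\,d^2-C\beta^\zeta\le D\le C(d^2+\beta^\zeta).$$

**Theorem 2.** Consider any sequence of models with $\beta\to0$. Fix $s_*\in(0,1)$ and a real number $k$ with $2<k<1+1/s_*$. The following are equivalent:

1. $z\to Z_{s_*}$ in law.
2. $s\to s_*$ and $d\to0$.
3. $\langle z^4\rangle\to\langle Z_{s_*}^4\rangle$ and $\langle|z|^{2k}\rangle\to\langle|Z_{s_*}|^{2k}\rangle$.

Moreover, $s\to s_*$ alone implies $\limsup\langle|z|^{2k}\rangle\le\langle|Z_{s_*}|^{2k}\rangle$.

The third condition is analogous to the fourth moment theorem of Nualart and Peccati [11]. To interpret the second, let $S$ be the shift, $(Sh)_j=h_{j+1}$. By (3), the autocorrelation of $V$ at lag $\tau$ is $h\cdot S^\tau h$. It differs from $\rho^{\tau/m}\mathbf 1_{m\mid\tau}$ by at most $2\|h-G^{m,\rho}\|$. So, in this setting, a $q$-Gaussian limit forces the autocorrelation to become exponential on a sublattice, uniformly in the lag.

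### 3.1 Moments and small values of the variance

**Lemma 1.** Let $s\le s_0<1$. With constants depending only on $s_0$, and on $k$ in (b):

(a) There is $p\in(2,3)$ with $(p-1)s_0<1$ such that $\|V\|_p\le C$ and $\|\sum_jx_j\eta_{-j}V_{-j}\|_p\le C\|x\|$ for all $x\in\ell^2$.

(b) If $2<k<1+1/s_0$, then $\|V\|_k\le C$ once $\beta$ is small enough.

(c) $\langle(\log V)_-\rangle\le C$.

*Proof.* (a) For $p\ge2$, a martingale with increments $\delta_j$ satisfies [12]
$$\Big\|X_0+\sum_j\delta_j\Big\|_p^2\le\|X_0\|_p^2+(p-1)\sum_j\|\delta_j\|_p^2 .$$
Choose $p$ so close to $2$ that $\lambda=(p-1)\|\eta\|_p^2s_0<1$. Induction on $t$ in (3) gives $\|V_t^{[n]}\|_p^2\le1/(1-\lambda)$. Let $n\to\infty$, and apply the same inequality to the linear forms.

(b) For $\delta>0$, $x\ge0$ and real $y$,
$$|x+y|^k\le x^k+kx^{k-1}y+(1+\delta)\tbinom k2x^{k-2}y^2+C_\delta|y|^k .$$
Suppose that $X\ge0$ has mean one, that $\|W\|_k\le K$, and that $\eta$ is independent of $(X,W)$. For small $\beta$, Hölder's inequality and (4) give
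$$\|X+g_j\eta W\|_k^2\le\|X\|_k^2+(1+2\delta)(k-1)g_j^2\|W\|_k^2 .$$
The induction in (a) now works with $K^{-2}=1-(1+2\delta)(k-1)s_0$, which is positive for small $\delta$.

(c) We use Talagrand's concentration argument, as applied to polymers in [13]. Put $W=V_0^{[n]}$. By (2), $\log W$ is a convex function of $\ell=(\log\xi_{-j})_{j\le n}$. By (3), $\langle|\nabla_\ell W|^2\rangle\le\frac32\sum_kks_0^k$. The Paley–Zygmund and Markov inequalities show that $E=\{W\ge\frac12,\ |\nabla_\ell W|\le K\}$ has probability at least $c$ for a suitable $K$. Convexity gives
$$\log W\ge-\log2-2K\operatorname{dist}(\ell,E).$$
The law of $\log\xi$ is log-concave, so it satisfies a Poincaré inequality [14], and so do its products, with the same constant. Thus $\operatorname{dist}(\ell,E)$ has bounded variance. It vanishes with probability at least $c$, so its mean is bounded too. Let $n\to\infty$. ∎

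From now on $p$ is as in (a) and $\zeta=(p-2)/2$. Until the end of Sec. 3.4 we assume $s\in I$.

### 3.2 Standardised forecasts

Let $M_r$ be the conditional mean of $V_0$ given $(\omega_t)_{t<-r}$. By (2), whatever the value of $s$,
$$M_0=V_0,\qquad M_{r-1}-M_r=g_r\eta_{-r}V_{-r},\qquad M_\infty=1 .$$
Put $\theta_r=\|S^rh\|$, so that $\theta_{r-1}^2-\theta_r^2=h_r^2$. For $\theta\in(0,1]$, let $r=r(\theta)$ be the index with $\theta_r<\theta\le\theta_{r-1}$. Define
$$M(\theta)=M_r+\sqrt{s(\theta^2-\theta_r^2)}\;\eta_{-r}V_{-r},\qquad y(\theta)=1+\frac{M(\theta)-1}{\theta},\qquad v(\theta)=V_{-r}.$$
The variable $M(\theta)$ lies between $M_r$ and $M_{r-1}$, so it is non-negative. The standardised forecast $y(\theta)$ has the same mean and variance as $v(\theta)$. Set
$$\varepsilon(\theta)^2=\frac{\theta^2-\theta_r^2+\|S^rh-\theta h\|^2}{\theta^2}=2-\frac{2\,h\cdot S^rh}{\theta}\le2 .$$
Orthogonality and Lemma 1 give
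$$\|y-v\|_2^2=\frac{s\,\varepsilon^2}{1-s},\qquad\|y-v\|_p\le C\varepsilon,\qquad\|y\|_p\le C. \tag{5}$$

Let $F(\theta,m)$ be $C^1$ in $\theta$ and $C^2$ in $m\ge0$. Suppose that $\partial_m^2F$ and $(1+m)^{-p}\partial_\theta F$ are bounded, locally uniformly in $\theta\in(0,1]$. Gaussian integration by parts gives $\langle\eta\chi(\eta)\rangle=\langle\xi\chi'(\eta)\rangle$. Applying this to $\eta_{-r}$, we find that $\langle F(\theta,M(\theta))\rangle$ is locally absolutely continuous, with
$$\frac{\mathrm d}{\mathrm d\theta}\langle F(\theta,M(\theta))\rangle=\langle\partial_\theta F\rangle+s\theta\,\langle\xi_{-r}\,v^2\,\partial_m^2F\rangle. \tag{6}$$

The next lemma shows that $\varepsilon$ measures the distance to exponential memory. The extraction of a subgroup in its proof is in the spirit of [15].

**Lemma 2.** For $\kappa>1$,
$$\int_0^1\theta^\kappa\varepsilon^2\,\mathrm d\theta\le C_\kappa\big(d^2+\max_jh_j^2\big),\qquad d^2\le C\int_{1/2}^1\varepsilon^2\,\mathrm d\theta .$$

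*Proof.* Let $d'=\|h-G^{m,\rho}\|$. If $m\mid r$, then $\|S^rh-\rho^{r/m}h\|\le2d'$, and hence $\|S^rh-\theta_rh\|\le4d'$. As $\theta-\theta_r\le h_r$, we get
$$\theta^2\varepsilon^2\le h_r^2+(4d'+h_r)^2 .$$
This suffices for these indices, because $\theta^{\kappa-2}$ is integrable. The other indices contribute at most $\sum_{m\nmid r}h_r^2\le d'^2$, since $\theta^\kappa\varepsilon^2\le2\theta$. This proves the first inequality.

For the second, let $\delta=\int_{1/2}^1\varepsilon^2\,\mathrm d\theta$. Since $d^2\le2$, we may assume that $\delta$ is small. Choose $\theta_*\in[\frac12,\frac34]$ with $\varepsilon(\theta_*)^2\le4\delta$, and put $n=r(\theta_*)$ and $\lambda=\theta_*^{1/n}$.

Define $f_j=\lambda^jP(j)$, where $P$ is $n$-periodic and $f=h$ on $[1,n]$. Then $S^nf=\theta_*f$, so
$$\|h-f\|=\|S^n(h-f)\|\le2\sqrt\delta+\theta_*\|h-f\|.$$
Thus $\|h-f\|\le8\sqrt\delta$. Since $\lambda^j\in[\frac12,1]$ for $j\le n$, the norm of $P$ in $\ell^2(\mathbb Z/n\mathbb Z)$ is bounded above and below.

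If $r=r(\theta)<n$, then $\theta\ge\frac12$ and
$$\|\lambda^rP(\cdot+r)-\theta P\|\le2\|S^rf-\theta f\|\le2\varepsilon(\theta)+32\sqrt\delta .$$
Translations preserve the norm, so $|\lambda^r-\theta|\,\|P\|$ obeys the same bound. Now normalise $P$ to have norm one, and put $N(r)=\|P(\cdot+r)-P\|$. We have shown that $N(r)\le C(\varepsilon(\theta)+\sqrt\delta)$. Also $P(r)^2\le C(\theta_{r-1}-\theta_r)$ and $N(n)=0$. Consequently
$$\delta'\equiv\sum_{r\in\mathbb Z/n\mathbb Z}P(r)^2N(r)^2\le C\delta .$$

The function $N$ is even and subadditive. Let $E=\{N\le\frac1{10}\}$, so that $\|P\mathbf 1_{E^c}\|\le10\sqrt{\delta'}$. If $N(r)\le1$, then $P(\cdot+r)\cdot P\ge\frac12>20\sqrt{\delta'}$. Hence $E$ meets $E-r$, and $N(r)\le\frac15$. It follows that
$$H=\{N\le1\}=\{N\le\tfrac15\}$$
is a subgroup, and $\|P\mathbf 1_{H^c}\|^2\le\delta'$.

Let $\mu$ be the mean of $P$ on $H$. Averaging the translates of $P$ over $H$ gives
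$$\|(P-\mu)\mathbf 1_H\|\le\max_HN\le\tfrac15. \tag{7}$$
Therefore $\mu^2|H|\ge0.9$, and $B=\{x\in H:P(x)\ge\mu/2\}$ contains at least three quarters of $H$. For $r\in H$, at least $|H|/2$ points $x$ have both $x$ and $x+r$ in $B$. Summing $N(r)^2\le2N(x)^2+2N(x+r)^2$ over them gives
$$\tfrac12|H|\,N(r)^2\le16\,\delta'/\mu^2 .$$
So $\max_HN^2\le36\delta'$, and the first inequality in (7) yields $\|P-\mu\mathbf 1_H\|^2\le37\delta'$.

The subgroup $H$ consists of the multiples of some divisor $m$ of $n$. Hence $h$ is within $C\sqrt\delta$ of a positive multiple of $(\lambda^j\mathbf 1_{m\mid j})_j$. Normalising that vector at most doubles the distance. ∎

### 3.3 An identity with a definite sign

We use the generator form of Stein's method [16]. Nelson's diffusion $\mathrm dX=(1-X)\,\mathrm dt+\sqrt{2s}\,X\,\mathrm dW$ has the stationary law of $Y_s$ and the generator
$$\mathcal Af=sy^2f''-(y-1)f' .$$
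Its solution from $y\ge0$ is
$$X_t^y=\mathcal E_t\Big(y+\int_0^t\mathcal E_\tau^{-1}\mathrm d\tau\Big),\qquad\mathcal E_t=e^{\sqrt{2s}\,W_t-(1+s)t}.$$
Note that $(1+X_t^y)/\mathcal E_t\ge(1+y)\min_{\tau\le1\wedge t}\mathcal E_\tau^{-1}$. Independence of increments then gives, for $1\le\gamma\le2$ and $0\le k\le2$,
$$\big\langle\mathcal E_t^{\gamma+k}(1+X_t^y)^{-k}\big\rangle\le Ce^{-[\gamma-s\gamma(\gamma-1)]t}(1+y)^{-k}. \tag{8}$$

Let $\psi\in C^2[0,\infty)$ satisfy $|\psi'|\le1$ and $|\psi''(y)|\le1/(1+y)$. Define
$$\psi_t(y)=\langle\psi(X_t^y)\rangle\quad(y\ge0),\qquad\psi_t(y)=\psi_{t-\log(1-y)}(0)\quad(1-e^t\le y<0).$$
The extension is needed because $y(\theta)$ can be negative.

For $y\ge0$ we have $\psi_t'=\langle\mathcal E_t\psi'(X_t^y)\rangle$, $\psi_t''=\langle\mathcal E_t^2\psi''(X_t^y)\rangle$ and $\psi_t=\psi+\int_0^t\mathcal A\psi_\tau\,\mathrm d\tau$. Evaluating and differentiating the last equation at $y=0$ gives
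$$\partial_t\psi_t(0)=\psi_t'(0),\qquad \partial_t\psi_t'(0)=\psi_t''(0)-\psi_t'(0).$$
It follows that, for $y<0$ and $k=1,2$,
$$\psi_t^{(k)}(y)=(1-y)^{-k}\,\psi^{(k)}_{t-\log(1-y)}(0).$$
Thus $\psi_t$ is $C^2$, it is convex whenever $\psi$ is, and
$$\partial_t\psi_t=sy_+^2\psi_t''-(y-1)\psi_t'. \tag{9}$$
Take $\gamma=p-1$ and $k=3-p$ in (8), and put $\kappa=1+(p-2)(1-s(p-1))$. Then $\kappa\le p-1$, and $\kappa>1$ uniformly in $s\in I$. On the whole domain we obtain
$$|\psi_t'|\le1,\qquad|\psi_t''(y)|\le Ce^{-\kappa t}(1+|y|)^{p-3}. \tag{10}$$

For $v\ge0$ define
$$\Delta_t(y,v)=s\int_v^y(x_+^2-v^2)\,\psi_t''(x)\,\mathrm dx .$$
*If $\psi$ is convex, then $\Delta_t\ge0$.*

**Proposition 3.** Let $f\in C^3[0,\infty)$ have $f''$ and $yf'''$ bounded, and suppose that $\psi=f'-\mathcal A(f')$ is as above. Then
$$\langle\mathcal Af(V)\rangle=\int_0^1\big\langle\Delta_{-\log\theta}(y(\theta),v(\theta))\big\rangle\,\mathrm d\theta+O(\beta^\zeta). \tag{11}$$
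Moreover, $|\langle\mathcal Af(V)\rangle|\le C(d^2+\beta^\zeta)$.

*Proof.* Write $t=-\log\theta$ and $\Psi_t(y)=\int_1^y\psi_t$. Put
$$J_t(y,v)=\Psi_t(y)-\partial_t\Psi_t(y)-(y-1)\psi_t(y)+sv^2\psi_t'(y).$$
By (9), $\partial_yJ_t=s(v^2-y_+^2)\psi_t''(y)$. Therefore
$$J_t(y,v)=J_t(v,v)-\Delta_t(y,v).$$

Apply (6) to $F(\theta,m)=\theta\,\Psi_t(1+(m-1)/\theta)$. This is defined for all $m\ge0$, and it is admissible by (9) and (10). We get
$$\frac{\mathrm d}{\mathrm d\theta}\langle F\rangle=\langle J_t(y,v)\rangle+s\big\langle(\xi_{-r}-1)v^2\psi_t'(y)\big\rangle .$$
The last term vanishes if $y$ is replaced by $y^\circ=1+(M_r-1)/\theta$, because $(y^\circ,v)$ is independent of $\xi_{-r}$. By (10),
$$|\psi_t'(y)-\psi_t'(y^\circ)|\le C\big(g_r|\eta_{-r}|\,v/\theta\big)^{p-2}.$$
So that term is $O(\beta^\zeta\theta^{2-p})$, and its integral is $O(\beta^\zeta)$.

At $\theta=1$ we have $\langle F\rangle=\langle\Psi_0(V)\rangle$. As $\theta\to0$ we have $\langle F\rangle\to0$, since $\Psi_t$ grows at most quadratically, uniformly in $t$. Each $v(\theta)$ has the law of $V$. Hence
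$$\langle\Psi_0(V)\rangle=\Big\langle\int_0^\infty e^{-t}J_t(V,V)\,\mathrm dt\Big\rangle-\int_0^1\langle\Delta_t\rangle\,\mathrm d\theta+O(\beta^\zeta).$$
Itô's formula gives $\int_0^\infty e^{-t}\psi_t\,\mathrm dt=f'$ on $[0,\infty)$. The inner integral therefore equals $\Psi_0(V)+\mathcal Af(V)$, which proves (11).

Finally, $|x_+^2-v^2|\le|x-v|\,(2|x|+|x-v|)$. With (10), this gives
$$|\Delta_t(y,v)|\le C\theta^\kappa(y-v)^2(1+|y|+v)^{p-2}.$$
By Hölder's inequality and (5), $\langle|\Delta_t|\rangle\le C\theta^\kappa\varepsilon^2$. Lemma 2 and (4) finish the proof. ∎

By linearity, the proposition also applies to constant multiples of such $f$.

### 3.4 Distance to the $q$-Gaussian

*Proof of Theorem 1, upper bound.* Let $\varphi\in C^4[0,\infty)$ satisfy $|\varphi^{(k)}(y)|\le C(1+y)^{2-k}$ for $k=2,3,4$. The function
$$f(y)=\int_0^\infty\big[\langle\varphi(X_t^y)\rangle-\langle\varphi(Y_s)\rangle\big]\,\mathrm dt$$
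is well defined, by coupling with a stationary solution and because $\|\mathcal E_t\|_2=e^{-(1-s)t}$. It satisfies
$$-\mathcal Af=\varphi-\langle\varphi(Y_s)\rangle,\qquad f^{(k)}(y)=\int_0^\infty\langle\mathcal E_t^k\varphi^{(k)}(X_t^y)\rangle\,\mathrm dt. \tag{12}$$
By (8) with $\gamma=2$, we have $|f^{(k)}|\le C(1+y)^{2-k}$ for $k=2,3,4$. Differentiating the first equation in (12) gives
$$\psi=f'-\mathcal A(f')=\varphi'+2syf''. \tag{13}$$
Thus $|\psi'|\le C$ and $|\psi''|\le C/(1+y)$. Proposition 3 yields
$$|\langle\varphi(V)\rangle-\langle\varphi(Y_s)\rangle|\le C(d^2+\beta^\zeta).$$
The functions $e^{-\lambda y}/[\lambda^2(1+\lambda)^2]$ satisfy the hypothesis on $\varphi$ uniformly in $\lambda>0$. The bound on $D$ follows.

*Lower bound.* Take $f'(y)=-\log(1+y)$. With $x=1+y$, direct calculation gives
$$\varphi_*\equiv\mathcal Af=(y-1)\log(1+y)-\frac{sy^2}{1+y},\qquad\psi''=\frac1{x^2}+\frac{4+4s}{x^3}-\frac{6s}{x^4}\ge\frac1{x^2}.$$
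So $\Delta_t\ge0$. Moreover, for each $K$ we have $\psi_t''\ge c_K>0$ on $[1-e^t,K]$ when $t\le\log2$.

Let $\theta\ge\frac12$, so that $y\ge-1$. By (5) and the Paley–Zygmund inequality, $|y-v|\ge c_0\varepsilon$ with probability at least $c_1>0$. By (5) and Lemma 1(c), we can choose $K$ so that the event
$$\{|y-v|\ge c_0\varepsilon,\quad K^{-1}\le v\le K,\quad y\le K\}$$
has probability at least $c_1/2$. On this event, $|x_+^2-v^2|\ge c|x-v|$ for all $x$ between $v$ and $y$. Hence $\langle\Delta_t\rangle\ge c\varepsilon^2$. Equation (11) and Lemma 2 give
$$\langle\varphi_*(V)\rangle\ge c\,d^2-C\beta^\zeta. \tag{14}$$

Stationarity gives $\langle\varphi_*(Y_s)\rangle=0$. Up to an affine function,
$$\varphi_*(y)=\int_0^\infty\frac{e^{-\lambda y}-1+\lambda y}{\lambda^2}\,(1+2\lambda-s\lambda^2)\,e^{-\lambda}\,\mathrm d\lambda ,$$
as one checks by differentiating twice. Since $V$ and $Y_s$ have the same mean, $|\langle\varphi_*(V)\rangle|\le CD$. ∎

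### 3.5 Convergence criteria

We first prove an extremal property. Suppose that $\beta\to0$, $s\to s_*\in(0,1)$ and $V\to V_\infty$ in law. We claim that, for every real $k>2$,
$$\langle V_\infty^k\rangle\le\langle Y_{s_*}^k\rangle, \tag{15}$$
and that equality with finite values forces $V_\infty$ to have the law of $Y_{s_*}$.

Let $\chi(y)=y^2\varphi'''(y)$ be smooth and non-decreasing, zero near the origin and constant near infinity. By (12),
$$y^2f'''(y)=\int_0^\infty\Big\langle\mathcal E_t\Big(\frac{\mathcal E_ty}{X_t^y}\Big)^2\chi(X_t^y)\Big\rangle\,\mathrm dt ,$$
which is non-decreasing in $y$. By (13), $\psi''=\varphi'''+2s(y^2f''')'/y\ge0$. So (11), (12) and Lemma 1(a) give $\langle\varphi(V_\infty)\rangle\le\langle\varphi(Y_{s_*})\rangle$.

By approximation, this inequality holds for the functions $\varphi_x$, $x>0$, defined by
$$\varphi_x(0)=\varphi_x'(0)=0,\qquad\varphi_x''(y)=(1/x-1/y)_+ .$$
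Since $y^k=k(k-1)^2(k-2)\int_0^\infty x^{k-2}\varphi_x(y)\,\mathrm dx$, we obtain (15). Equality with finite values forces equality for every $\varphi_x$. These averages determine the law, because $\partial_x\varphi_x(y)=-(y-x)_+^2/(2x^2)$. This proves the claim.

*Proof of Theorem 2.* Theorem 1 gives $2\Rightarrow1$, and Lemma 1(b) then gives $2\Rightarrow3$. Condition 3 implies $s\to s_*$ by (4). Applying the claim and Lemma 1(b) to subsequential limits gives $3\Rightarrow1$, as well as the last assertion of the theorem.

It remains to prove $1\Rightarrow2$. Write $Y=Y_{s_*}$, so that $V\to Y$ in law. We do not yet know that the kurtosis is finite, so we begin by bounding $s$.

For an integrable function $X$ of $(\omega_t)_{t<0}$, let $Q(X)$ be the square function of its conditional means given $(\omega_t)_{t<-r}$, $r\ge0$. Then $Q$ is subadditive and $\langle Q(X)^2\rangle=\operatorname{Var}X$. Burkholder's inequality [17] states that $\Pr(Q(X)>x)\le3\langle|X|\rangle/x$. Also
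$$Q(V_0)^2=\sum_rg_r^2\eta_{-r}^2V_{-r}^2 .$$
Suppose that $s\ge s'>0$ along a subsequence. For $L>0$,
$$\frac{s'}s\sum_rg_r^2\min(\eta_{-r}^2V_{-r}^2,L)\le\min\big(Q(V_0)^2,s'L\big).$$
Split $V_0=(V_0\wedge K)+(V_0-K)_+$ and take averages:
$$\big[s'\langle\min(\eta_0^2V_0^2,L)\rangle\big]^{1/2}\le\big[\operatorname{Var}(V\wedge K)\big]^{1/2}+\big[6\sqrt{s'L}\,\langle(V-K)_+\rangle\big]^{1/2}.$$
Here $\langle(V-K)_+\rangle\to\langle(Y-K)_+\rangle$, because all the means equal one. Pass to the limit along the subsequence, then let $K\to\infty$, and then $L\to\infty$. We obtain $s'\langle Y^2\rangle\le\operatorname{Var}Y$, that is, $s'\le s_*$.

Thus $\limsup s\le s_*<1$, and Lemma 1(a) makes $V^2$ uniformly integrable. By (4), $s\to s_*$. Also $\langle\varphi_*(V)\rangle\to0$, so $d\to0$ by (14). ∎

## 4 Log-convex memory

A kernel is *log-convex* if $b_j>0$ and $b_{j+1}/b_j$ is non-decreasing. Being summable, it is then non-increasing. Power laws and mixtures of exponentials are examples. In this class the lognormal law is the opposite extreme to the inverse Gamma.

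**Theorem 4.** Consider log-convex kernels with $\beta\to0$, $s\to s_*\in(0,1)$ and $V\to V_\infty$ in law. Let $L$ be lognormal with $\langle L\rangle=1$ and $\langle L^2\rangle=1/(1-s_*)$. Then, for every real $k\ge2$,
$$\langle L^k\rangle\le\langle V_\infty^k\rangle\le\langle Y_{s_*}^k\rangle .$$
If also $\sup_jjg_j^2\to0$, then $V_\infty$ has the law of $L$.

*Proof.* The case $k=2$ follows from Lemma 1(a), and the upper bound is (15). For the lower bound, let $\varphi''$ be bounded, Lipschitz and non-decreasing. Put
$$\mu(\theta)=\langle M(\theta)^2\rangle=1+s\theta^2\langle V^2\rangle .$$
Let $F(\theta,m)=\langle\varphi(mL_\theta)\rangle$, where $L_\theta$ is lognormal with mean one and second moment $\mu(1)/\mu(\theta)$. Then $\chi=\partial_m^2F(\theta,\cdot)$ is non-decreasing, and it is bounded and Lipschitz uniformly in $\theta$. Also $\partial_\theta F=-\mu'm^2\chi/(2\mu)$.

Apply (6) and replace $M(\theta)$ by $M_r$. As in Proposition 3, this costs $O(\beta^\zeta)$. The result is
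$$\langle\varphi(V)\rangle-\langle\varphi(L)\rangle=s\langle V^2\rangle\int_0^1\theta\,\Gamma(\theta)\,\mathrm d\theta+o(1),\qquad
\Gamma=\frac{\langle V_{-r}^2\chi(M_r)\rangle}{\langle V^2\rangle}-\frac{\langle M_r^2\chi(M_r)\rangle}{\langle M_r^2\rangle}. \tag{16}$$

We show that $\Gamma\ge0$ by the FKG inequality [18]: under a log-supermodular measure on the subsets of a finite set, increasing functions are positively correlated. Its use for log-convex renewals goes back to [19].

Adding a point $j$ to $A$, between neighbours $i<j<l$ in $A\cup\{0\}$, multiplies $\pi(A)$ by $b_{j-i}b_{l-j}/b_{l-i}$. The factor is $b_{j-i}$ if there is no right neighbour. By log-convexity and monotonicity, this factor increases with $A$. Hence $\pi$ is log-supermodular, and so is the probability measure
$$\Pi(A,A')=\pi(A)\,\pi(A')\,3^{|A\cap A'|}/\langle V^2\rangle .$$
By restriction to $[1,n]$ and passage to the limit, FKG applies to bounded functions under both measures.

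Splitting at the last renewal in $[0,r]$ gives
$$M_r=\sum_A\pi(A)\varrho(A)\prod_{j\in A}\xi_{-r-j},\qquad\varrho(A)=\sum_{i=0}^ru_i\frac{b_{r-i+\min A}}{b_{\min A}},\qquad\varrho(\emptyset)=\sum_{i=0}^ru_i .$$
The function $\varrho$ decreases with $A$. Let $H(A,A')$ be the mean of $\chi(M_r)$ when the noise is biased by $\prod_{j\in A}\xi_{-r-j}\prod_{j\in A'}\xi_{-r-j}$. Biasing makes each affected coordinate stochastically larger, so $H$ is increasing. With $\varrho'=\varrho(A')$, FKG gives
$$\Gamma=\Pi(H)-\frac{\Pi(\varrho\varrho'H)}{\Pi(\varrho\varrho')}\ge0 .$$
By (16) and approximation, $\langle(V_\infty-x)_+^2\rangle\ge\langle(L-x)_+^2\rangle$ for all $x>0$. Integration against $x^{k-3}\mathrm dx$ gives the lower bound.

Now suppose that $\sup_jjg_j^2\to0$. It suffices to show that $\Gamma\to0$ uniformly, since the averages of $(y-x)_+^2$ determine a law. FKG gives $u_j=\pi(j+1\in A\mid1\in A)\ge u_{j+1}$, so $g$ is non-increasing. For each fixed $k$,
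$$\sup_r\sum_{r/k<j\le2r}g_j^2\to0. \tag{17}$$

In the expansion (3) of $V_{-r}$, let $V'$ collect the sets $A\subset[1,r]$ and $V''$ the sets $A\subset(r,\infty)$. Both include the empty set, and they are independent. Put $x=\sum_{j\le r}g_j^2$. Then
$$\langle V''^2\rangle=\langle M_r^2\rangle=\frac{1-x}{1-s},\qquad 1+\sum_{k\ge1}\Big(\sum_{j\le r/k}g_j^2\Big)^k\le\langle V'^2\rangle\le\frac1{1-x}.$$
By (17), $\langle V'^2\rangle=\langle V^2\rangle/\langle M_r^2\rangle+o(1)$.

Since $g$ is non-increasing, each coefficient of $V'V''$ lies between zero and the corresponding coefficient of $V_{-r}$. Hence
$$\|V_{-r}-V'V''\|_2^2\le\langle V^2\rangle-\langle V'^2\rangle\langle V''^2\rangle\to0 .$$
Also
$$\|V''-M_r\|_2^2=\langle V^2\rangle\sum_j(g_j\mathbf 1_{j>r}-g_{r+j})^2\le2\langle V^2\rangle\sum_{r<j\le2r}g_j^2\to0 .$$
With Lemma 1(a), these estimates give $\langle V_{-r}^2\chi(M_r)\rangle=\langle V'^2\rangle\langle M_r^2\chi(M_r)\rangle+o(1)$, uniformly in $\theta$. So $\Gamma\to0$. ∎

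## 5 The $q_m$-exponential memory

The stationary form of the model in [3] has $b_j=b\,\mathcal K_j$, where
$$\mathcal K_j\propto\Big[1+(q_m-1)\frac{j-1}T\Big]^{-1/(q_m-1)},\qquad\sum_j\mathcal K_j=1,\qquad 1<q_m<2 .$$
The kernel is log-convex. With $\alpha=(2-q_m)/(q_m-1)$, we have $\mathcal K_j\asymp T^\alpha(T+j)^{-1-\alpha}$ for $T\ge1$.

For $q_m\le5/3$ and any $T$, every value $s>0$ is attained by some $b$. Indeed, $s$ increases continuously from zero with $b$. At $b=1$ we have $\sum_ju_je^{-\lambda j}\ge c_T\lambda^{-1/2}$ for small $\lambda$, whereas $u\in\ell^2$ would make this sum $o(\lambda^{-1/2})$.

**Theorem 5.** Fix $q_m\in(1,2)$. Let $T\to\infty$, with $b\in(0,1)$ varying arbitrarily and $a=1-b$.

(a) If $q_m\le3/2$ and $s\to s_*\in(0,\infty)$, then $z\to Z_{s_*}$. Thus every $q\in(1,5/3)$ occurs.

(b) If $q_m>3/2$, no subsequence converges to a $q$-Gaussian with $1<q<3$, whatever its width.

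(c) If $q_m=5/3$ and $s\to s_*\in(0,1)$, then $V$ converges to the lognormal law of Theorem 4. If $q_m>5/3$, then $z$ converges to a standard Gaussian.

In particular, both bounds in Theorem 4 are attained.

*Proof of (a).* Here $\alpha\ge1$. Put $\Lambda(\lambda)=1-\sum_j\mathcal K_je^{-\lambda j}$. For $\lambda T\le1$, it is of order $\lambda T$ if $\alpha>1$, and of order $\lambda T\log(e/\lambda T)$ if $\alpha=1$. For fixed $x>0$, as $\lambda T\to0$,
$$|\Lambda(x\lambda)-x\Lambda(\lambda)|\le C_x\sum_j\mathcal K_j\min(1,\lambda^2j^2)=o(\Lambda(\lambda)).$$

Recall from Sec. 4 that $u$ is non-increasing. Hence $s\le2u_1/a\le C/(Ta)$, so $a\to0$. Define $N$ by $\Lambda(1/N)=a$. Then $N/T\to\infty$, and
$$a\sum_{j\ge1}u_je^{-xj/N}=\frac{ab\,(1-\Lambda(x/N))}{a+b\,\Lambda(x/N)}\to\frac1{1+x}.$$
By monotonicity, $Na\,u_{\lceil Nx\rceil}\to e^{-x}$ for every $x>0$.

We also have $u_j\le C/T$ and $ju_j\le\min\{e/\Lambda(1/j),\,1/a\}$. So these functions are bounded by $C\log(e/x)$ on $(0,1]$ and by $1/x$ on $(1,\infty)$. The convergence therefore holds in $L^2$. After normalisation,
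$$\|g-\tilde g\|\to0,\qquad\tilde g_j=\sqrt{2s_*/N}\,e^{-(j-1)/N}.$$

Since $s_*\ge1$ is allowed, we finish by truncation. Fix $R$ and put $n=\lfloor RN\rfloor$. By (2),
$$\|V_0-V_0^{[n]}\|_1\le2\pi(\max A>n)=2a\sum_{j>n}u_j\to2e^{-R}.$$
Let $\tilde V$ solve the recursion (3) with $\tilde g$ in place of $g$. Choose a fixed $\vartheta$ such that eventually $\sum_j g_j^2e^{-\vartheta j/N}\le\frac14$, and likewise for $\tilde g$. Orthogonality gives $e^{-\vartheta(t+n)/N}\|V_t^{[n]}\|_2^2\le\frac43$. It also shows that
$$\delta=\max_{-n\le t\le0}e^{-\vartheta(t+n)/N}\|V_t^{[n]}-\tilde V_t\|_2^2\quad\text{satisfies}\quad\delta\le\tfrac12\delta+\tfrac83\|g-\tilde g\|^2 .$$
Hence $V_0^{[n]}-\tilde V_0\to0$ in $L^2$. Finally,
$$\tilde V_{t+1}-1=e^{-1/N}(\tilde V_t-1)+\sqrt{2s_*/N}\;\eta_t\tilde V_t,\qquad\tilde V_{-n}=1 .$$
This is the GARCH(1,1) scheme of [5], which converges on the time scale $N$ to the diffusion of Sec. 3.3 with parameter $s_*$. So $\tilde V_0\to X_R^1$ in law. Letting $R\to\infty$ gives $V\to Y_{s_*}$.

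*Proof of (c).* For $\alpha<1$, put instead $N=Ta^{-1/\alpha}$. We have $u_j\le C/T$ and
$$ju_j\le\sum_{i=1}^ju_i\le\min\Big\{\frac1a,\ \frac1{\sum_{i>j}\mathcal K_i}\Big\},$$
because the renewal process leaves $[1,j]$ no later than its first step longer than $j$. Summing over $j\le T$, $T<j\le N$ and $j>N$ gives
$$s\le\frac CT\times\begin{cases}1,&\alpha<1/2,\\ \log(eN/T),&\alpha=1/2,\\ (N/T)^{2\alpha-1},&1/2<\alpha<1.\end{cases} \tag{18}$$
If $q_m>5/3$, then $\alpha<1/2$, so $s\to0$ and $V\to1$. If $q_m=5/3$, the same bounds give $jg_j^2\le C/T$, and Theorem 4 applies.

*Proof of (b).* If $s\to0$, the limit is Gaussian. Passing to a subsequence, we may therefore assume $\frac12\le\alpha<1$ and $s\ge c>0$. Then $N/T\to\infty$ by (18). We show that every limit $V_\infty$ satisfies
$$x\log\Pr(V_\infty\le x)\to0\qquad(x\to0). \tag{19}$$
For an inverse Gamma law this limit is strictly negative, so (19) proves (b). We use a change of measure on the noise, as is customary for pinning models [20].

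Fix $\gamma_0\in(2\alpha-1,\alpha)$. For $0<\gamma\le\gamma_0$ and $T\le j_0\le N$, put
$$f(j)=\min\Big\{1,\Big(\frac{j+j_0}N\Big)^\gamma\Big\},\qquad F(j)=a+\sum_ib_if(j+i).$$
Then $f\le F\le1$. Let $\widetilde\Pr$ give $\omega_{-j}$ the variance $f(j)/F(j)$ for $j\ge1$. Only finitely many variances change. Backward induction in (1) shows that the new mean of $V_{-j}$ is $F(j)$, for all $j\ge0$.

For $l=j+j_0<N$,
$$\frac{F(j)}{f(j)}-1\le\Big(\frac TN\Big)^\alpha\Big[\Big(\frac Nl\Big)^\gamma-1\Big]+CT^\alpha\sum_i\frac{(1+i/l)^\gamma-1}{i^{1+\alpha}}\le C\gamma\Big(\frac Tl\Big)^\alpha .$$
Here we used $w^\gamma-1\le(\gamma/\gamma_0)(w^{\gamma_0}-1)$ for $w\ge1$, and $\gamma_0<\alpha<1$. In particular $F(0)\le Cf(0)$. The relative entropy of $\widetilde\Pr$ with respect to $\Pr$ satisfies
$$\mathcal H\le\frac12\sum_{j\ge1}\Big(\frac{F(j)}{f(j)}-1\Big)^2\le C\gamma^2T^{2\alpha}\int_{j_0}^Nl^{-2\alpha}\,\mathrm dl .$$
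By Markov's inequality, $E=\{V_0\le2F(0)\}$ has $\widetilde\Pr(E)\ge\frac12$. The entropy inequality $\widetilde\Pr(E)\log(1/\Pr(E))\le\log2+\mathcal H$ then gives
$$\Pr\big(V_0\le Cf(0)\big)\ge\tfrac14e^{-2\mathcal H}.$$

Fix $x\in(0,1)$ and choose the parameters so that $f(0)=x$.

- If $\alpha>\frac12$, take $\gamma=\gamma_0$ and $j_0=x^{1/\gamma_0}N$. By (18), $\mathcal H\le Cs^{-1}x^{-(2\alpha-1)/\gamma_0}$.
- If $\alpha=\frac12$, take $j_0=T$ and $\gamma=\log(1/x)/\log(N/T)$. By (18), $\mathcal H\le Cs^{-1}\log^2x$.

Both choices are eventually admissible, and both bounds are $o(1/x)$ as $x\to0$. The lower bound on the probability passes to $V_\infty$, because $[0,Cx]$ is closed. This proves (19). ∎

## 6 Final remarks

For Gaussian ARCH processes with small coefficients, a $q$-Gaussian limit of finite kurtosis is a signature of exponential memory. Other memories give other laws, but the discrepancy is only quadratic in $d$. A good $q$-Gaussian fit can thus coexist with a visible departure from exponential memory. For the $q_m$-exponential model with a long characteristic time, the hypothesis of [3] holds asymptotically for $q_m\le3/2$, and no $q$-Gaussian with $q>1$ arises beyond that value.

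Two limitations remain. First, for arbitrary kernels we have proved the converse to Nelson's theorem only when the limit has finite kurtosis, $q<7/5$. Larger $q$ is covered only for the kernels of Sec. 5. Second, our constants are not explicit, so the bounds do not give the numerical size of the error at the fixed parameters simulated in [2, 3].
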